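\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,framed,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Optimal order of structure-preserving reduced models\\ for undirected positive network systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many nodes a reduced model of an undirected positive network system needs if it must again be such a network. For $m\geq 12$ collocated inputs and outputs, condition number $\kappa\geq2$, and a small $H^2$ or $H^\infty$ tolerance $\eps$, the worst-case number is
\[
\exp\left(\Theta\left(m\,\log^2(1/\eps)\,\log\min\{\kappa,1/\eps\}\right)\right).
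\]
The lower bound holds for every choice of the reduced graph and its weights. Thus no structure-preserving method can guarantee an error that decays like a power of the reduced order, although the decay is exponential for fixed $\kappa$ when either positivity or symmetry is dropped. A weighted clustering algorithm attains the bound. The same law governs undirected Laplacian systems, and the lower bound extends to RC networks with fixed terminals.
\end{abstract}

\section{Introduction}

\IEEEPARstart{U}{ndirected} positive network systems describe heat conduction, consensus dynamics, and RC circuits. A reduced model has the same physical meaning as the original when it is again an undirected network with nonnegative weights. Such models are produced by clustering \cite{ishizaki,monshizadeh,jongsma,leiter} and Kron reduction \cite{dorfler}; see \cite{survey} for a survey. They are often less accurate than balanced truncation, as was recently observed for a large thermal network \cite{leiter}. Balanced truncation itself can be given a Laplacian state matrix, but the input and output matrices then have arbitrary signs \cite{chengBT}.

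To recover the lost accuracy, \cite{chengW,misawa,sato} optimize the weights of a clustered model in the $H^2$ norm. In particular, Sato \cite{sato} reconstructs a stable positive model on the clustered graph and leaves the preservation of the Laplacian structure for future work. However, these are local optimization methods, and the error bounds of \cite{ishizaki,monshizadeh,jongsma,leiter} concern a given partition. They do not tell us whether the loss is caused by the methods or by the structure.

In this paper, we show that in the worst case it is caused by the structure, and we find its size. The results are as follows.
\begin{itemize}
\item[(i)] We construct networks of maximum degree four whose undirected positive $\eps$-approximations all have at least
\[
\exp\left(c\,m\log^2(1/\eps)\log\min\{\kappa,1/\eps\}\right)
\]
nodes. This is superpolynomial in $1/\eps$ already for $m=12$ and $\kappa=2$. The approximating network need not be related to the original graph, and its time constants are unrestricted.
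\item[(ii)] We show that a weighted clustering attains this bound, up to the constant in the exponent, whatever the original dimension. For $\kappa>1/\eps$ it is preceded by a regularization step. Hence optimizing the weights, or even the graph, can improve only this constant.
\item[(iii)] We transfer both bounds to undirected Laplacian systems, and the lower bound to RC networks whose ports are single nodes.
\end{itemize}

Several earlier lower bounds are related to (i). An exact positive realization may need many more states than the McMillan degree \cite{benvenuti}. Aznagulov \cite{aznagulov} bounds the number of states of reversible chains that reproduce two prescribed modes, under hypotheses on the generator rather than on input-output data. For static multicommodity flows, lower bounds on the size of a sparsifier are given in \cite{krauthgamer,chentan}. We know of no earlier superpolynomial lower bound in $1/\eps$ for the present problem with a fixed number of ports.

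Section II fixes the class of systems and recalls the reconstruction problem. Section III states our problem and its solution. Section IV proves the lower bound, and Section V gives the algorithm. Section VI treats Laplacian systems and RC networks, and Section VII concludes.

{\it Notation:} For matrices, $\geq$ is the entrywise order and $\succeq$ is the semidefinite order. The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_{\rm F}$, and
\[
\|G\|_{H^2}^2:=\frac1{2\pi}\int_{\mathbb R}\|G({\rm i}t)\|_{\rm F}^2\,dt,\qquad \|G\|_{H^\infty}:=\sup_{t\in\mathbb R}\|G({\rm i}t)\|_2 .
\]
The vector of ones is $\one$, the indicator of a set $V$ is $\one_V$, and $t_\pm:=\max\{\pm t,0\}$. On $\mathbb C^k$ we use the Euclidean norm $|\cdot|$ and the real inner product $\ip{u}{v}:=\re u^*v$. Vectors are regarded as functions on the nodes, and matrices act on $\mathbb C^k$-valued functions coordinatewise. For such functions, $\ip uv:=\sum_x\ip{u(x)}{v(x)}$ and $\|u\|^2:=\ip uu$. The integral of $\phi$ against a measure $\nu$ on a finite set is $\nu[\phi]$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

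\section{Preliminaries}

\subsection{Assumptions}

We consider systems
\begin{align}
\dot x(t)=Ax(t)+Bu(t),\qquad y(t)=B^\top x(t) \label{sys}
\end{align}
with $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times m}$, and transfer function $G(s)=B^\top(sI-A)^{-1}B$, under two assumptions.
\begin{enumerate}
\item $A$ is symmetric and stable.
\item $A$ is Metzler, that is, its off-diagonal entries are nonnegative, and $B\geq0$.
\end{enumerate}
We call such a pair $(A,B)$ an \emph{undirected positive network} (UPN) of order $n$ with $m$ ports. After scaling the input, the discretized heat equation in \cite{sato} is a UPN.

For $2\leq\kappa\leq\infty$, let $\mathcal S(m,\kappa)$ be the set of UPNs of all orders with $m$ ports such that
\[
I\preceq -A\preceq\kappa I,\qquad \|B\|_{\rm F}\leq1 .
\]
Every UPN with condition number at most $\kappa$ takes this form after scaling time and $B$.

We use a standard consequence of the Perron--Frobenius theory \cite[Ch.~6]{berman}. If a positive definite matrix has nonpositive off-diagonal entries, then its inverse is nonnegative, and the $(x,y)$ entry of the inverse is positive exactly when $x$ and $y$ lie in the same connected component of its graph.

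\subsection{Reduced Network Models by Clustering}

Let $\mathcal C_1,\ldots,\mathcal C_r$ be a partition of the nodes, and give each node $x$ a weight $\alpha_x>0$. Let the $j$th column of $W\in\mathbb R^{n\times r}$ be $\alpha\one_{\mathcal C_j}/\|\alpha\one_{\mathcal C_j}\|$, and put
\begin{align}
A_r:=W^\top AW,\qquad B_r:=W^\top B. \label{galerkin}
\end{align}
The columns of $W$ are nonnegative and orthonormal. Hence $(A_r,B_r)\in\mathcal S(m,\kappa)$ whenever $(A,B)\in\mathcal S(m,\kappa)$. Two clusters are adjacent in $A_r$ exactly when an original edge joins them.

\subsection{Reconstruction Problem in \cite{sato}}

For a given partition, the problem considered in \cite{misawa,sato} is the following.

\begin{framed}
\noindent{\bf Problem 0}: Minimize $\|G-C_r(sI-A_r)^{-1}B_r\|_{H^2}$ over stable Metzler $A_r$ and nonnegative $B_r,C_r$ that respect the zero pattern of the clustered model.
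\end{framed}

The model \eqref{galerkin} with $C_r=B_r^\top$ is feasible for Problem 0. A general feasible point, however, is a directed network. To retain the form \eqref{sys}, one must add the constraints $A_r=A_r^\top$ and $C_r=B_r^\top$.

\section{Problem Setting}

\subsection{Worst-case reduced order}

We impose these constraints and ask what the best possible reconstruction achieves when the reduced graph is also free.

\begin{framed}
\noindent{\bf Problem 1}: Find the least number $r^*(m,\kappa,\eps)$ such that, for every system in $\mathcal S(m,\kappa)$, some UPN $(A_r,B_r)$ of order at most $r^*(m,\kappa,\eps)$ satisfies $\|G-G_r\|_{H^2}\leq\eps$.
\end{framed}

Here $G_r$ is the transfer function of $(A_r,B_r)$, which is not required to lie in $\mathcal S(m,\kappa)$.

\begin{theorem}\label{main}
There are absolute constants $c,C>0$ such that, for $m\geq12$, $2\leq\kappa\leq\infty$, and $0<\eps\leq m^{-C}$,
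\begin{align}
c\;\leq\;\frac{\log r^*(m,\kappa,\eps)}{m\,\log^2(1/\eps)\,\log\min\{\kappa,1/\eps\}}\;\leq\;C. \label{law}
\end{align}
The same is true when Problem 1 is posed in the $H^\infty$ norm.
\end{theorem}

The proof is completed in Section V. For fixed $m\geq12$ and finite $\kappa$, the theorem says that the optimal worst-case error at order $r$ is $\exp(-\Theta(\sqrt{\log r}))$. For $\kappa=\infty$ it is $\exp(-\Theta((\log r)^{1/3}))$.

\subsection{Reduction under only one of the two constraints}

The next proposition collects standard facts for comparison. It shows that the size in \eqref{law} is due to the combination of symmetry and positivity.

\begin{proposition}\label{cheap}
Let $(A,B)\in\mathcal S(m,\kappa)$, $\kappa<\infty$, and $0<\eps\leq1/2$. Error at most $\eps$ in both norms is achieved by each of the following.
\begin{enumerate}
\item A stable model of the form \eqref{sys} and of order $O(m\log\kappa\log(\kappa/\eps))$, with diagonal $A_r$ and signed $B_r$. For $m=1$ it can be taken to be a UPN.
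\item A stable directed positive model of order $m\lceil\kappa\log(1/\eps)\rceil$.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
See Appendix C.
\end{IEEEproof}

\section{Theoretical Analysis}

We prove the lower bound under the hypothesis
\begin{align}
\|G(s)-G_r(s)\|_2\leq\eps\qquad(\re s\geq1/2). \label{weak}
\end{align}
It follows from $\|G-G_r\|_{H^2}\leq\eps$ by applying the Cauchy--Schwarz inequality to the Laplace integral. It follows from $\|G-G_r\|_{H^\infty}\leq\eps$ by the maximum principle.

\begin{theorem}\label{lower}
There are absolute constants $c_0,c>0$ with the following property. Let $k\geq1$ be an integer, $\kappa\geq2$, and $k\kappa\leq\eps^{-c_0}$. Then there is a system in $\mathcal S(12k,\kappa)$, on a graph of maximum degree four, such that every UPN of order $r$ satisfying \eqref{weak} has
\[
\log r\geq c\,k\log\kappa\,\log^2(1/\eps).
\]
\end{theorem}

The nodes of our network are the states of a shift register whose first cell can be rotated. This is a variant of the lamplighter construction \cite{kaimanovich}. The ports see only the first cell. Nevertheless, the transfer function almost attains equality in a form of Thomson's principle \cite[Ch.~2]{lyons}. This forces every approximating UPN to store exponentially weighted sums of the hidden cells in its nodes. A random walk then shows that these sums take many different values.

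In this section and in Appendix A, $O^*(t)$ denotes a quantity of size at most $(k\kappa)^Ct$. For a function on the nodes, $h=O^*(1)$ refers to the supremum norm. Because $k\kappa\geq2$, taking $c_0$ small makes $\eps$ as small as we wish. It also makes each factor $(k\kappa)^C$ smaller than any prescribed positive power of $1/\eps$.

\subsection{Construction of the network}

Put
\[
\mu:=\frac6{\kappa-1},\qquad \tau:=\eps^{1/8},\qquad q:=2\lceil\eps^{-1/200}\rceil,\qquad \varpi:=e^{2\pi{\rm i}/q}.
\]
For $s>0$, define the decreasing function $\theta(s)\in(0,1)$ by
\begin{align}
\theta+\theta^{-1}-2=s(s+4)^2/2, \label{theta}
\end{align}
and let $\mathcal I:=\{\theta(s)\mid 2\mu\leq s\leq24\}$. Since $(1-\theta)^2/\theta\geq8s\geq96/\kappa$, every $\theta\in\mathcal I$ satisfies
\begin{align}
c\leq\theta\leq1-c\kappa^{-1/2}. \label{thetarange}
\end{align}
Choose $N\geq2$ such that $\theta^{2N}\leq\eps$ on $\mathcal I$.

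Let $\mathbb U$ be the set of $q$th roots of unity. Let $\Omega$ be the set of sequences $\xi=(\xi_0,\ldots,\xi_{N-1})$ with $\xi_j\in\mathbb U^k$. The node set is the union of the four classes $V_a:=\{a\}\times\Omega$, $a=0,1,2,3$. We orient the six pairs of classes as
\[
\mathcal E_0:=\{01,12,20,23,31\},\qquad \mathcal E:=\mathcal E_0\cup\{30\}.
\]
Define unitary maps of $\mathbb C^k$ by $U_{01}=U_{12}=U_{23}=I$ and
\[
U_{20}(v_1,\ldots,v_k):=(\varpi v_1,v_2,\ldots,v_k),\qquad U_{31}(v_1,\ldots,v_k):=(v_2,\ldots,v_k,v_1).
\]
The undirected edges are as follows.
\begin{itemize}
\item For $ab\in\mathcal E_0$, join $(a,\xi)$ to $(b,(U_{ab}\xi_0,\xi_1,\ldots,\xi_{N-1}))$ with weight $1$.
\item Join $(3,\xi)$ to each of the two nodes $(0,(\pm\xi_{N-1},\xi_0,\ldots,\xi_{N-2}))$ with weight $1/2$.
\end{itemize}
Each node has at most four neighbors and total weight one to each other class. Thus the Laplacian $L$ satisfies $0\preceq L\preceq6I$.

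Let $w$ be the constant function $|\Omega|^{-1/2}$, let $z(a,\xi):=\xi_0\in\mathbb C^k$, and let $\omega:=e^{2\pi{\rm i}/3}$. Define $P\geq0$ to have the $12k$ columns
\[
p_{alj}:=\frac{w\one_{V_a}}{3k}\left(1+\re(\omega^{-j}z_l)\right),\qquad 0\leq a\leq3,\quad1\leq l\leq k,\quad0\leq j\leq2 .
\]
Then $P\one=w$ and $\|P\|_{\rm F}^2=2/k$. Our system is
\begin{align}
A:=-(I+L/\mu),\qquad B:=P/2, \label{hard}
\end{align}
and it belongs to $\mathcal S(12k,\kappa)$.

A \emph{port combination} is a linear combination of the columns of $P$ with coefficients of size $O^*(1)$ in $\mathbb R$ or $\mathbb C^k$. Examples are
\[
\chi_a:=\sum_{l,j}p_{alj}=w\one_{V_a},\qquad \zeta_a:=\Big(2k\sum_j\omega^jp_{alj}\Big)_{l=1}^k=w\one_{V_a}z .
\]
The definition of the edges gives
\begin{align}
L\chi_b=3\chi_b-\sum_{a\neq b}\chi_a,\qquad L\zeta_0=3\zeta_0-\zeta_1-U_{20}\zeta_2,\qquad \ip{\zeta_b}{LU_{ab}\zeta_a}=-k\quad(ab\in\mathcal E_0). \label{relations}
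\end{align}
The function $L\zeta_0$ vanishes on $V_3$ because the two signs cancel.

\subsection{Rigidity of reduced networks}

Fix a UPN $(A_r,B_r)$ satisfying \eqref{weak}. We delete the connected components on which $B_r$ vanishes, which leaves $G_r$ unchanged. Put
\[
L':=-\mu(A_r+I),\qquad P':=2B_r,\qquad w':=2\mu(2\mu I+L')^{-1}P'\one .
\]
The off-diagonal entries of $L'$ are nonpositive and $L'\succ-\mu I$. Hence $w'>0$. For a port combination $f$, let $f'$ be the combination of the columns of $P'$ with the same coefficients. The resolvent identity gives $0\leq(sI+L')^{-1}\leq(2\mu I+L')^{-1}$ for $s\geq2\mu$. Therefore
\begin{align}
\big((sI+L')^{-1}f'\big)/w'=O^*(1)\qquad(s\geq2\mu). \label{maxprinciple}
\end{align}

The first step is that the reduced network inherits the structure visible at the ports. For a measure on pairs of nodes, $x$ denotes the first node and $y$ the second.

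\begin{lemma}\label{structure}
There are a partition $V_0',\ldots,V_3'$ of the reduced nodes, a $\mathbb C^k$-valued function $z=O^*(1)$ on these nodes, and nonnegative measures $\nu_{ab}$ on $V_a'\times V_b'$ for $ab\in\mathcal E$, with the following properties. Put $\pi_a:=(w')^2\one_{V_a'}$. Then each statement below holds up to an additive error $O^*(\tau)$, for all $\mathbb C^k$-valued functions $h=O^*(1)$ and all complex $k\times k$ matrices $F,F_a=O^*(1)$.
\begin{enumerate}
\item $\pi_a$ has mass one, and the marginals of $\nu_{ab}$ are $\pi_a$ and $\pi_b$, the error being measured in $\ell^1$.
\item $\pi_a[|Fz|^2]=\|F\zeta_a\|^2$ and $\pi_a[(1+\re z_l)_-^2]=0$.
\item $\nu_e[|z(y)-U_ez(x)|^2]=0$ for $e\in\mathcal E_0$, and $\nu_{30}[\ip{h(x)}{z(y)}]=0$.
\item $\ip{w'h}{L'(w'h)}\geq\sum_{e\in\mathcal E}\nu_e[|h(x)-h(y)|^2]$.
\item If $f=\sum_aF_a\zeta_a$, $2\mu\leq s\leq24$, and $u'=(sI+L')^{-1}f'$, then both $\ip{u'}{f'}$ and $\sum_a\pi_a[\ip{u'/w'}{F_az}]$ equal $\ip f{(sI+L)^{-1}f}$.
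\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See Appendix A.
\end{IEEEproof}

In the original network, statements 1)--4) hold without error when $\nu_e$ is $w^2$ times the edge weight, and 4) is an equality. The next theorem shows that the hidden sums $\sum_{j\geq1}\theta^j\xi_j$ are inherited as well.

\begin{theorem}\label{rigid}
There are probability measures $\pi_a$ on $V_a'$, couplings $\nu_{ab}$ of $\pi_a$ and $\pi_b$ for $ab\in\mathcal E$, and $\mathbb C^k$-valued functions $z,X_\theta=O^*(1)$ for $\theta\in\mathcal I$, such that all of the following quantities are $O^*(\eps^{1/16})$:
\begin{align}
&\nu_e[|z(y)-U_ez(x)|^2],\qquad \nu_e[|X_\theta(y)-X_\theta(x)|^2]\qquad(e\in\mathcal E_0), \label{R1}\\
&\nu_{30}[|X_\theta(y)-\theta(X_\theta(x)+z(x))|^2], \label{R2}\\
&\big|1-\pi_1[|z_l|^2]\big|,\qquad \pi_1[(1+\re z_l)_-^2]\qquad(1\leq l\leq k). \label{R3}
\end{align}
\end{theorem}

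\begin{IEEEproof}
We first work with the measures of Lemma \ref{structure}. Fix $s\in[2\mu,24]$, and put $\theta=\theta(s)$, $\sigma:=s+3$, and
\[
\gamma_0:=\frac{2(\sigma+\theta^{-1})}{\sigma^2-1},\qquad \gamma_1=\gamma_2:=1,\qquad \gamma_3:=\frac{2(\sigma+\theta)}{\sigma^2-1}.
\]
These numbers lie between two positive absolute constants. They satisfy
\begin{align}
\sigma\gamma_0=2+\gamma_3/\theta,\qquad \sigma\gamma_3=2+\theta\gamma_0,\qquad \sigma=1+\gamma_0+\gamma_3, \label{gamma}
\end{align}
where the last equation is equivalent to \eqref{theta}. Let $\gamma$ be the function equal to $\gamma_a$ on class $a$. For a $\mathbb C^k$-valued function $Y=O^*(1)$, define
\[
\begin{array}{llll}
\lambda_{ab}:=\gamma_a\gamma_b, & (\nabla Y)_{ab}:=Y(y)-Y(x), & J_{ab}:=z(y)-z(x) & (ab\in\mathcal E_0),\\[2pt]
\lambda_{30}:=\gamma_3\gamma_0/\theta, & (\nabla Y)_{30}:=Y(y)-\theta Y(x), & J_{30}:=z(y). &
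\end{array}
\]
For such families we write $\ip\phi\psi_\theta:=\sum_{e\in\mathcal E}\lambda_e\nu_e[\ip{\phi_e}{\psi_e}]$ and $\|\phi\|_\theta^2:=\ip\phi\phi_\theta$. We estimate the three terms of $\|\nabla Y-J\|_\theta^2$.

The first estimate is a ground-state representation. By 1) and \eqref{gamma}, both $\|\nabla Y\|_\theta^2$ and
\[
s\sum_a\gamma_a^2\pi_a[|Y|^2]+\sum_{ab\in\mathcal E}\nu_{ab}[|\gamma_aY(x)-\gamma_bY(y)|^2]
\]
are equal to
\[
\sigma\sum_a\gamma_a^2\pi_a[|Y|^2]-2\sum_{ab\in\mathcal E}\gamma_a\gamma_b\,\nu_{ab}[\ip{Y(x)}{Y(y)}]+O^*(\tau).
\]
Thus 4) yields
\begin{align}
\|\nabla Y\|_\theta^2\leq\ip{w'\gamma Y}{(sI+L')(w'\gamma Y)}+O^*(\tau). \label{T1}
\end{align}

For $e\in\mathcal E_0$, statement 3) shows that $J_e$ is within $O^*(\sqrt\tau)$ in $L^2(\nu_e)$ of both $(U_e-I)z(x)$ and $(I-U_e^*)z(y)$. It also shows that $\nu_{30}[\ip{Y(x)}{J_{30}}]=O^*(\tau)$. Hence
\begin{align}
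\ip{\nabla Y}J_\theta=\sum_a\pi_a[\ip{\gamma_aY}{F_az}]+O^*(\sqrt\tau), \label{T2}
\end{align}
where, with $\delta_{a0}$ the Kronecker symbol,
\[
\gamma_aF_a:=\sum_{b:\,ab\in\mathcal E_0}\lambda_{ab}(I-U_{ab})+\sum_{b:\,ba\in\mathcal E_0}\lambda_{ba}(I-U_{ba}^*)+\delta_{a0}\lambda_{30}I .
\]
In the same way, using 2),
\begin{align}
\|J\|_\theta^2=E+O^*(\sqrt\tau),\qquad E:=\sum_{ab\in\mathcal E_0}\lambda_{ab}\|(U_{ab}-I)\zeta_a\|^2+\lambda_{30}\|\zeta_0\|^2. \label{T3}
\end{align}
Put $f:=\sum_aF_a\zeta_a$ and $M:=\ip f{(sI+L)^{-1}f}$.

In the original network, \eqref{T1}--\eqref{T3} are exact equalities. There we take $Y=\sum_{j=0}^{N-1}\theta^j\xi_j$ and $u=w\gamma Y$. Then $\nabla Y-J$ vanishes on the edges of the types in $\mathcal E_0$ and equals $-\theta^N\xi_{N-1}$ on those of type $30$. Since $sI+L\succ0$,
\begin{align}
M\geq2\ip uf-\ip u{(sI+L)u}=E-\|\nabla Y-J\|_\theta^2=E-O^*(\eps). \label{tight}
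\end{align}

In the reduced network, we take $u'=(sI+L')^{-1}f'$ and $Y=u'/(w'\gamma)$, which is $O^*(1)$ by \eqref{maxprinciple}. Then \eqref{T1}--\eqref{T3}, statement 5), and \eqref{tight} give
\[
\|\nabla Y-J\|_\theta^2\leq M-2M+E+O^*(\sqrt\tau)\leq O^*(\sqrt\tau).
\]
With $X_\theta:=Y-z$, this bounds \eqref{R2} and the second quantity in \eqref{R1}, because $\sqrt\tau=\eps^{1/16}$. The other quantities are bounded by 2) and 3).

It remains to make the marginals exact. Normalize each $\pi_a$, and round each $\nu_{ab}$ as in \cite{altschuler}. That is, scale down the rows whose sums exceed $\pi_a$, and then the columns whose sums exceed $\pi_b$. The row and column deficits are now nonnegative vectors of the same mass $O^*(\tau)$. If this mass is nonzero, add their outer product divided by it. The result is a coupling at $\ell^1$ distance $O^*(\tau)$ from $\nu_{ab}$, and it does not depend on $\theta$. All integrands in \eqref{R1}--\eqref{R3} are $O^*(1)$, so the bounds persist.
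\end{IEEEproof}

\subsection{Proof of Theorem \ref{lower}}

Take $c_0$ so small that $q$ exceeds a large absolute constant, $k\kappa\leq q^{1/8}$, $|X_\theta|\leq q$, and the quantities \eqref{R1}--\eqref{R3} are at most $q^{-10}$. Put $T:=\lfloor q^{1/8}\rfloor$. By \eqref{thetarange}, $\theta^T\leq\exp(-cq^{1/16})\leq q^{-3}$ on $\mathcal I$.

\begin{lemma}\label{vandermonde}
There are an integer $d$ with $c\log\kappa\log q\leq d\leq C\log^2q$, points $\theta_1,\ldots,\theta_d\in\mathcal I$, and distinct $t_1,\ldots,t_d\in\{1,\ldots,T\}$ such that $\mathsf V_0:=(\theta_i^{t_j})_{i,j}$ is invertible and $\|\mathsf V_0^{-1}\|_2\leq Cdq^{1/8}$.
\end{lemma}
\begin{IEEEproof}
See Appendix B.
\end{IEEEproof}

\emph{Step 1: walks on the reduced network.} A directed path in $\mathcal E$ starting at class $1$ defines a random walk. It starts with law $\pi_1$, and a step of type $e$ moves from $x$ according to the conditional law of $y$ under $\nu_e$. Because the marginals match, the two ends of every step of type $e$ have joint law $\nu_e$.

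For $g\in\{0,\ldots,q-1\}^k$, let $\mathcal W(g)$ be the following closed path. For $l=1,\ldots,k$ in turn, traverse the loop $12,20,01$ exactly $g_l$ times and then the loop $12,23,31$ once. This path has at most $3kq$ steps, and the product of the maps $U_e$ along it is
\[
U(g):=\operatorname{diag}(\varpi^{g_1},\ldots,\varpi^{g_k}).
\]

\emph{Step 2: the coordinates of $z$ are close to the unit circle.} By \eqref{R1}, the value of $z$ at the end of $\mathcal W(g)$ is within $3kq^{-4}$ in $L^2$ of $U(g)$ times its initial value. Both ends have law $\pi_1$. Hence \eqref{R3} gives
\[
\pi_1[(1+\re(\varpi^jz_l))_-^2]\leq(4kq^{-4})^2\qquad(0\leq j<q).
\]
At each node, some $j$ satisfies $\re(\varpi^jz_l)\leq-|z_l|\cos(\pi/q)$. Therefore $v:=(|z_l|\cos(\pi/q)-1)_+$ satisfies $\pi_1[v^2]\leq16k^2q^{-7}\leq q^{-4}$.

Since $|z_l|\leq(1+v)/\cos(\pi/q)$, we get $\pi_1[(|z_l|^2-1)_+]\leq Cq^{-2}$. Together with $\pi_1[|z_l|^2]\geq1-q^{-10}$, this gives $\pi_1\big[\big||z_l|^2-1\big|\big]\leq Cq^{-2}$. By Markov's inequality,
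\begin{align}
\pi_1\big(\big||z_l|-1\big|>1/q\big)\leq C/q. \label{circle}
\end{align}

\emph{Step 3: writing random data into the register.} We run $T$ rounds. Round $t$ starts at a node $x_t\in V_1'$ and draws a fresh uniform $g^{(t)}$. It follows $\mathcal W(g^{(t)})$ and then the loop $12,23,30,01$, and ends at $x_{t+1}$.

Let $n_t\in\mathbb U^k$ be a nearest point to $z(x_t)$, and put $\eta_t:=U(g^{(t)})n_t$. Given everything before round $t$, the vector $\eta_t$ is uniform on $\mathbb U^k$. Thus $\eta_1,\ldots,\eta_T$ are independent and uniform.

Call the walk good if the following two conditions hold.
\begin{itemize}
\item At every step, the differences in \eqref{R1} or \eqref{R2} for $\theta_1,\ldots,\theta_d$ have norm at most $q^{-3}$.
\item $\big||z_l(x_t)|-1\big|\leq1/q$ for all $l\leq k$ and $t\leq T$.
\end{itemize}
There are at most $4kqT$ steps. Conditioning on all the $g^{(t)}$ and using Markov's inequality and \eqref{circle}, we see that the walk fails to be good with probability at most
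\[
4kqT(d+1)q^{-4}+CkT/q\leq1/2 .
\]

On a good walk, each coordinate of $X_{\theta_i}(x_{t+1})-\theta_i(X_{\theta_i}(x_t)+\eta_t)$ has modulus at most $(1+\pi)/q+8kq^{-2}\leq5/q$. We iterate this and use $\theta_i^T|X_{\theta_i}|\leq q^{-2}$. It follows that the node $x=x_{T+1}$ satisfies
\begin{align}
\Big|X_{\theta_i,l}(x)-\sum_{t=1}^T\theta_i^t\,\eta_{T+1-t,l}\Big|\leq\frac{6T}q\qquad(1\leq i\leq d,\ 1\leq l\leq k). \label{decode}
\end{align}

\emph{Step 4: counting.} Fix a node $x$, so that \eqref{decode} is an event depending only on $\eta_1,\ldots,\eta_T$. Condition on all $\eta_{T+1-t}$ with $t\notin\{t_1,\ldots,t_d\}$. By Lemma \ref{vandermonde}, two choices of the remaining $kd$ coordinates that both satisfy \eqref{decode} differ in each coordinate by at most
\[
\|\mathsf V_0^{-1}\|_2\sqrt d\;\frac{12T}q\leq Cd^{3/2}q^{-3/4}\leq q^{-1/2}.
\]
At most $q^{1/2}$ elements of $\mathbb U$ lie within $q^{-1/2}$ of a given one. Hence \eqref{decode} has probability at most $q^{-kd/2}$ for each fixed $x$. By Step 3, it holds for some $x$ with probability at least $1/2$. Consequently
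\[
r\geq\tfrac12\,q^{kd/2}.
\]
Since $d\geq c\log\kappa\log q$ and $q\geq\eps^{-1/200}$, Theorem \ref{lower} follows. \hfill\IEEEQED

\section{Algorithm for Solving Problem 1}

Algorithm 1 computes a rational Krylov basis and merges the nodes whose rows in this basis are almost parallel. Merging nodes with similar responses is an established idea \cite{ishizaki,survey}, and the rational approximation used below is standard \cite{beckermann}. We need them here with a count of the clusters that does not depend on $n$.

\begin{algorithm}
\caption{Weighted clustering.}
\begin{algorithmic}[1]
\REQUIRE $(A,B)\in\mathcal S(m,\kappa)$ with $\kappa<\infty$, and $0<\eps\leq1/2$.
\STATE Put $\ell:=\lceil\log_3(4\kappa/\eps)\rceil$, $d:=m\ell(1+\lfloor\log_2\kappa\rfloor)$, and $\delta:=\eps/(4\kappa\sqrt d)$.
\STATE Compute a matrix $Q$ whose columns are an orthonormal basis of the span of the columns of $(2^jI-A)^{-i}B$, where $0\leq j\leq\lfloor\log_2\kappa\rfloor$ and $1\leq i\leq\ell$.
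\STATE For each nonzero row $Q_x$ of $Q$, put $\alpha_x:=|Q_x|$. Greedily select a maximal $\delta$-separated subset of the points $Q_x/\alpha_x$.
\STATE Cluster these nodes by their nearest selected point. Put the nodes with $Q_x=0$, if any, in one more cluster with $\alpha_x:=1$.
\ENSURE $(A_r,B_r)$ given by \eqref{galerkin}.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{upper}
Algorithm 1 returns a system in $\mathcal S(m,\kappa)$ with $\|G(s)-G_r(s)\|_{\rm F}\leq\eps/|s+1|$ on the imaginary axis. In particular, both the $H^2$ and the $H^\infty$ errors are at most $\eps$. Its order satisfies
\[
\log r\leq Cm\log\kappa\,\log(\kappa/\eps)\,\log(m\kappa/\eps).
\]
\end{theorem}

\begin{IEEEproof}
Comparing volumes gives $r\leq1+(3/\delta)^d$, which proves the bound on the order.

Let $s$ be imaginary, and put $X:=(sI-A)^{-1}B$ and $X_r:=W(sI-A_r)^{-1}B_r$. Both have Frobenius norm at most $1/|s+1|$. The residual $R:=B-(sI-A)X_r$ satisfies $W^\top R=0$. Thus $R=(I-WW^\top)(B+AX_r)$ and $\|R\|_{\rm F}\leq2\kappa$. Because $A$ is symmetric, $G(s)-G_r(s)=X^\top R$, and so
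\begin{align}
\|G(s)-G_r(s)\|_{\rm F}\leq2\kappa\,\|(I-WW^\top)X\|_{\rm F}. \label{cea}
\end{align}

Let $\beta(t):=\prod_j\big((t-2^j)/(t+2^j)\big)^\ell$, with $j$ ranging as in the algorithm. Then $|\beta|\leq3^{-\ell}$ on $[1,\kappa]$ and $|\beta(-s)|=1$. The function $t\mapsto(1-\beta(t)/\beta(-s))/(s+t)$ is a linear combination of the functions $(t+2^j)^{-i}$ with $1\leq i\leq\ell$. Evaluating it at $-A$ gives
\begin{align}
\|(I-QQ^\top)X\|_{\rm F}\leq3^{-\ell}/|s+1|. \label{krylov}
\end{align}

Replace each nonzero row $Q_x$ by $\alpha_x$ times the selected point of its cluster. The columns of the resulting matrix lie in the range of $W$. Hence $\|(I-WW^\top)Q\|_{\rm F}\leq\delta\|Q\|_{\rm F}\leq\delta\sqrt d$. With \eqref{krylov}, the right side of \eqref{cea} is at most $2\kappa(3^{-\ell}+\delta\sqrt d)/|s+1|\leq\eps/|s+1|$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{main}]
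For the lower bound, apply Theorem \ref{lower} with $k=\lfloor m/12\rfloor$ and with $\min\{\kappa,\eps^{-c_0/2}\}$ in place of $\kappa$. Its hypotheses hold when $\eps\leq m^{-2/c_0}$. Append $m-12k$ zero columns to $B$. Deleting the corresponding columns of $B_r$ does not increase the error, so the bound carries over.

For $\kappa\leq1/\eps$, the upper bound is Theorem \ref{upper}. For $\kappa>1/\eps$, put $K:=16/\eps^2$ and first replace $A$ by the rescaled Yosida approximation
\[
A_K:=(K+1)\left(K(KI-A)^{-1}-I\right).
\]
This matrix is symmetric and Metzler. An eigenvalue $t\geq1$ of $-A$ becomes $t_K=(K+1)t/(K+t)$, so $(A_K,B)\in\mathcal S(m,K+1)$. Since $0\leq1/t_K-1/t\leq1/K$, for imaginary $s$ we have
\[
\left|\frac1{s+t}-\frac1{s+t_K}\right|\leq\min\left\{\frac1K,\frac2{|s|}\right\}.
\]
The replacement therefore changes $G$ by at most $2/\sqrt K=\eps/2$ in either norm. Theorem \ref{upper} with tolerance $\eps/2$ now gives $\log r\leq Cm\log^3(1/\eps)$.
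\end{IEEEproof}

\begin{remark}
Passing to $A_K$ may add edges. For $\kappa\leq1/\eps$ this step is not used, so \eqref{law} also holds when the reduced model must preserve the interconnection structure in the sense of Problem 0.
\end{remark}

\section{Laplacian Systems and RC Networks}

An \emph{undirected Laplacian system} is
\begin{align}
\mathcal M\dot x=-\mathcal Lx+Bu,\qquad y=B^\top x, \label{lap}
\end{align}
where $\mathcal M$ is a positive diagonal matrix, $\mathcal L$ is the Laplacian of an undirected graph with nonnegative weights, and $B\geq0$. Let $Z(s)$ be its transfer function. Because \eqref{lap} is only semi-stable, we follow \cite[Sec.~VII]{sato} and measure the error after a shift, by $\|Z(\cdot+1)-Z_r(\cdot+1)\|_{H^2}$.

\begin{corollary}\label{corlap}
Consider the systems \eqref{lap} with $\mathcal L\preceq(\kappa-1)\mathcal M$ and $\|\mathcal M^{-1/2}B\|_{\rm F}\leq1$. Under the hypotheses of Theorem \ref{main}, the worst-case order of an undirected Laplacian model with shifted error at most $\eps$ obeys \eqref{law}. The lower bound also holds for the unshifted $H^2$ and $H^\infty$ errors.
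\end{corollary}

\begin{IEEEproof}
In the coordinates $\mathcal M^{1/2}x$, every shifted system \eqref{lap} is a UPN, and those in the statement lie in $\mathcal S(m,\kappa)$. The system \eqref{hard} is the shift of \eqref{lap} with $\mathcal M=I$ and $\mathcal L=L/\mu$. Each of the three error criteria implies \eqref{weak} for the shifted systems. This proves the lower bounds.

For the upper bound, apply Section V to the shifted system with tolerance $\eps/2$. The matrix $H:=-A_r-I$ is positive semidefinite with nonpositive off-diagonal entries. The Perron vectors of its irreducible blocks form a vector $v>0$ with $Hv\geq0$. With $D_v:=\operatorname{diag}(v)$, the matrix $D_vHD_v$ has nonnegative row sums. It is therefore a principal block of a Laplacian with one more node. Use the masses $D_v^2$ and the input matrix $D_vB_r$, and give the new node no input. As the mass of the new node tends to infinity, the shifted impulse response converges pointwise to that of $(A_r,B_r)$. It is dominated by $e^{-t}$, so it also converges in $L^2$.
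\end{IEEEproof}

When $B=(I_m\ \ 0)^\top$, system \eqref{lap} is an \emph{RC network} with grounded capacitors and $m$ terminal nodes, and $Z$ is its impedance. Reduced circuits are usually required to keep this form of $B$ \cite{flexrc}.

\begin{corollary}\label{corrc}
For $m\geq12$ and $0<\eps\leq m^{-C}$, there is an RC network with $m$ terminals of unit capacitance with the following property. Every RC network with $m$ terminals and $H^2$ or $H^\infty$ error at most $\eps$ has at least $\exp(cm\log^3(1/\eps))$ nodes.
\end{corollary}

\begin{IEEEproof}
Take the system \eqref{hard}, padded as in the proof of Theorem \ref{main}, for $\kappa=\infty$ and tolerance $\eps^{1/4}$. Give its nodes capacitance $w^2$ and multiply its edge weights by $w^2/\mu$. For each column $p$ of $P$, add a terminal joined to each node $x$ with conductance $wp(x)$. Since $P\one=w$, taking a Schur complement gives
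\[
Z(s)^{-1}=sI+K_0-4G(s)
\]
with a diagonal matrix $0\preceq K_0\preceq I$. Delete the components of the approximating network that contain no terminal. Then $Z_r(s)^{-1}$ is likewise an affine function of $s$ minus $4G_r(s)$, where $G_r$ belongs to a UPN $(A_r,B_r)$ on the nonterminal nodes.

Put $\Lambda:=\eps^{-1/3}$. For $\re s\geq1/2$ and $|s|\leq2\Lambda$, we have $\|Z-Z_r\|_2\leq\eps$ and $\|Z^{-1}\|_2\leq C\Lambda$. Hence $\|Z^{-1}-Z_r^{-1}\|_2\leq C\eps\Lambda^2=C/\Lambda$ there. The operation
\[
\Phi^\sharp(s):=\Lambda^2\,\frac{\Phi(s)-\Phi(\Lambda)-(s-\Lambda)\frac{d\Phi}{ds}(\Lambda)}{(s-\Lambda)^2}
\]
annihilates affine functions. It maps $G_r$ to the transfer function of the UPN $(A_r,\Lambda(\Lambda I-A_r)^{-1}B_r)$.

Let $\re s\geq1/2$. The spectral theorem gives $\|G(s)-G^\sharp(s)\|_2\leq2/\Lambda$. For $|s|\leq\Lambda/2$, Cauchy's estimate for the derivative at $\Lambda$ gives $\|G^\sharp(s)-G_r^\sharp(s)\|_2\leq C/\Lambda$. For $|s|\geq\Lambda/2$, we have $\|G(s)\|_2\leq2/\Lambda$. Moreover, $|s+t|\geq(\Lambda/2+t)/\sqrt2$ for $t>0$, so that
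\[
\|G_r^\sharp(s)\|_2\leq\sqrt2\,\|G_r^\sharp(\Lambda/2)\|_2\leq C/\Lambda .
\]
Thus $G_r^\sharp$ satisfies \eqref{weak} with tolerance $C\eps^{1/3}\leq\eps^{1/4}$, and Theorem \ref{lower} applies.
\end{IEEEproof}

\section{Concluding Remarks}

We determined, up to the constant in the exponent, the worst-case order of reduced models that preserve an undirected positive or Laplacian structure. For $\kappa\leq1/\eps$, a linear model needs only $O(m\log\kappa\log(1/\eps))$ state variables. An undirected positive network may need a separate node for each cell of a fine grid in a space of that dimension. Clustering builds such a grid, and in the worst case no reconstruction avoids it. Fast convergence guarantees must therefore allow signed inputs or directed models, as in Proposition \ref{cheap}, or use further properties of the original network.

The results are asymptotic, and we have not optimized the constants. Two questions remain open. First, the order is logarithmic in $1/\eps$ for one port and superpolynomial for twelve, and we do not know its behavior for $2\leq m\leq11$. Second, our construction does not address planar networks such as the heat equation in \cite{sato}, for which much smaller undirected models may exist.

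\appendices

\section{Proof of Lemma \ref{structure}}

The norm of $L'$ is not bounded a priori, so we work with bounded functions of $L'$.

\subsubsection{Transfer of inner products}
Let $\Delta(s):=P^\top(sI+L)^{-1}P-P'^\top(sI+L')^{-1}P'$. Then $\Delta(\mu(s+1))=(4/\mu)(G(s)-G_r(s))$, and \eqref{weak} gives
\begin{align}
\|\Delta(s)\|_2=O^*(\eps)\qquad(\re s\geq3\mu/2). \label{Delta}
\end{align}
Let $\phi$ and $\psi$ be real, strictly proper rational functions with poles in $(-\infty,-2\mu]$. For $t>-\mu$, Cauchy's formula gives
\[
\phi(t)\psi(t)=\frac1{2\pi{\rm i}}\int_{\re s=3\mu/2}\frac{\phi(-s)\psi(-s)}{s+t}\,ds .
\]
Let $\|\cdot\|_\Gamma$ be the $L^2$ norm on the line $\re t=-3\mu/2$. By \eqref{Delta} and the Cauchy--Schwarz inequality, any port combinations $u,v$ satisfy
\begin{align}
\ip{\phi(L')u'}{\psi(L')v'}=\ip{\phi(L)u}{\psi(L)v}+O^*(\tau^8\|\phi\|_\Gamma\|\psi\|_\Gamma). \label{transfer}
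\end{align}

We may assume $\tau\leq1/18$. We use the functions
\[
\frac1{s+t}\quad(2\mu\leq s\leq24),\qquad \phi_0(t):=\frac1{1+\tau^4t},\qquad \phi_1(t):=\frac{t\,\phi_0(t)}{1+\tau t},
\]
whose norms are $O^*(1)$, $O^*(\tau^{-2})$, and $O^*(\tau^{-3})$, respectively. Put
\[
S:=\phi_0(L')\geq0,\qquad D:=L'(I+\tau L')^{-1}=\tau^{-1}\left(I-(I+\tau L')^{-1}\right).
\]
The matrix $D$ is symmetric with nonpositive off-diagonal entries. It satisfies $D\preceq L'$, $\|D\|_2\leq1/\tau$, and $DS=\phi_1(L')$. In the original network, $\|\phi_0(L)-I\|_2\leq6\tau^4$ and $\|\phi_1(L)-L\|_2\leq C\tau$. Applying \eqref{transfer}, and expanding squared norms into inner products, we obtain
\begin{align}
\ip{Su'}{Sv'}&=\ip uv+O^*(\tau^4), \label{A1}\\
\ip{Su'}{DSv'}&=\ip u{Lv}+O^*(\tau), \label{A2}\\
\|DSu'-Sv'\|&=O^*(\tau)\qquad\text{if }Lu=v, \label{A3}\\
\Big\|w'-\sum_aS\chi_a'\Big\|&=O^*(\tau^2). \label{A4}
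\end{align}
For \eqref{A4}, note that the counterparts of both terms in the original network equal $w$.

\subsubsection{The partition}
Assign each reduced node $x$ to a class $V_a'$ for which $(S\chi_a')(x)$ is largest. This largest value is positive. On $V_a'$, define $z:=S\zeta_a'/S\chi_a'$. Since $SP'\geq0$, every coordinate of $S\zeta_a'$ has modulus at most $2kS\chi_a'$ at every node. In particular, $|z_l|\leq2k$.

For $b\neq a$, we have $(S\chi_a')^2\leq(S\chi_a')(S\chi_b')$ on $V_b'$, and $\ip{S\chi_a'}{S\chi_b'}=O^*(\tau^4)$ by \eqref{A1}. Hence the parts of $S\chi_a'$ and $S\zeta_a'$ outside $V_a'$ have norm $O^*(\tau^2)$. Put $\tilde\chi_a:=w'\one_{V_a'}$ and $\tilde\zeta_a:=\tilde\chi_az$. With \eqref{A4}, we get
\begin{align}
\|\tilde\chi_a-S\chi_a'\|+\|\tilde\zeta_a-S\zeta_a'\|=O^*(\tau^2). \label{A5}
\end{align}
Because $\|D\|_2\leq1/\tau$, it follows from \eqref{relations}, \eqref{A2}, \eqref{A3}, and \eqref{A5} that
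\begin{align}
\Big\|D\tilde\chi_b-3\tilde\chi_b+\sum_{a\neq b}\tilde\chi_a\Big\|&=O^*(\tau), \label{A6}\\
\|D\tilde\zeta_0-3\tilde\zeta_0+\tilde\zeta_1+U_{20}\tilde\zeta_2\|&=O^*(\tau), \label{A7}\\
\ip{\tilde\zeta_b}{DU_{ab}\tilde\zeta_a}&=-k+O^*(\tau)\qquad(ab\in\mathcal E_0). \label{A8}
\end{align}

\subsubsection{Verification of the five statements}
Define $\nu_{ab}(x,y):=-D_{xy}w'(x)w'(y)\geq0$ on $V_a'\times V_b'$.

For 1), the mass of $\pi_a$ is $\|\tilde\chi_a\|^2=1+O^*(\tau^2)$ by \eqref{A1} and \eqref{A5}. The first marginal of $\nu_{ab}$ is the pointwise product $-\tilde\chi_a\,(D\tilde\chi_b)$. By \eqref{A6} and the Cauchy--Schwarz inequality, it is within $O^*(\tau)$ of $\tilde\chi_a^2=\pi_a$ in $\ell^1$. The second marginal is treated in the same way.

For 2), we have $\pi_a[|Fz|^2]=\|F\tilde\zeta_a\|^2$, and we apply \eqref{A1} and \eqref{A5}. In the original network, $\chi_a+\re\zeta_{a,l}=3kp_{al0}$. The same two estimates show that $\tilde\chi_a(1+\re z_l)$ is within $O^*(\tau^2)$ in norm of the nonnegative vector $3kSp_{al0}'$. This bounds its negative part.

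For 3), let $ab\in\mathcal E_0$. By 1) and 2), both $\nu_{ab}[|z(x)|^2]$ and $\nu_{ab}[|z(y)|^2]$ equal $k+O^*(\tau)$. By \eqref{A8}, so does $\nu_{ab}[\ip{z(y)}{U_{ab}z(x)}]$. Expanding the square proves the first assertion. The second follows from $\nu_{30}[\ip{h(x)}{z(y)}]=-\ip{\tilde\chi_3h}{D\tilde\zeta_0}$ and \eqref{A7}, because $\tilde\zeta_0$, $\tilde\zeta_1$, and $\tilde\zeta_2$ vanish on $V_3'$.

For 4), we use $L'\succeq D$ and the identity
\[
\ip{w'h}{D(w'h)}=\frac12\sum_{x\neq y}(-D_{xy})w'(x)w'(y)|h(x)-h(y)|^2+\sum_xw'(x)(Dw')(x)|h(x)|^2 .
\]
Summing the vectors in \eqref{A6} over $b$ gives $\|Dw'\|=O^*(\tau)$, so the last sum is $O^*(\tau)$. The pairs within one class contribute nonnegative terms, which we drop.

For 5), the assertion on $\ip{u'}{f'}$ follows from \eqref{Delta}. By \eqref{maxprinciple} and 1), $\|u'\|=O^*(1)$. Hence \eqref{A5} and \eqref{transfer} give
\[
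\sum_a\pi_a[\ip{u'/w'}{F_az}]=\sum_a\ip{u'}{F_a\tilde\zeta_a}=\ip{u'}{Sf'}+O^*(\tau^2)=\ip f{(sI+L)^{-1}f}+O^*(\tau^2).
\]
\hfill\IEEEQED

\section{Proof of Lemma \ref{vandermonde}}

Write $\theta=\tanh(v/2)$. By \eqref{theta},
\[
v=\frac12\log\left(1+\frac8{s(s+4)^2}\right).
\]
As $s$ ranges over $[12/(\kappa-1),24]$, the variable $v$ therefore fills an interval of length between $c\log\kappa$ and $C\log\kappa$. Take a longest arithmetic progression $v_1,\ldots,v_d$ in this interval with spacing $h:=8\pi^2/\log q$, and put $\theta_i:=\tanh(v_i/2)$. Then $d$ satisfies the stated bounds.

Consider the Blaschke products $\beta_i(\lambda):=\lambda\prod_{j\neq i}(\lambda-\theta_j)/(1-\theta_j\lambda)$. Since $\int_0^\infty\log\tanh(v/2)\,dv=-\pi^2/4$,
\[
|\beta_i(\theta_i)|=\theta_i\prod_{j\neq i}\tanh\frac{|v_i-v_j|}2\geq\theta_i\prod_{j\geq1}\tanh^2\frac{jh}2\geq\theta_i\,e^{-\pi^2/(2h)}\geq cq^{-1/16}.
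\]
For $a\in\mathbb R^d$, put $b_t:=\sum_ia_i\theta_i^t$ for $t\geq1$. The Taylor coefficients of $\beta_i$ have $\ell^2$ norm one, and their pairing with $(b_t)$ is $a_i\beta_i(\theta_i)$. Hence $\|b\|_{\ell^2}\geq cq^{-1/16}d^{-1/2}|a|$.

By \eqref{thetarange} and $\theta_i^T\leq q^{-3}$, the terms with $t>T$ have $\ell^2$ norm at most $C\sqrt d\,\kappa^{1/4}q^{-3}|a|$. For large $q$, the matrix $\mathsf V:=(\theta_i^t)_{i\leq d,\,1\leq t\leq T}$ thus satisfies
\[
|a^\top\mathsf V|\geq cq^{-1/16}d^{-1/2}|a| .
\]
In particular, it has rank $d$.

As in the maximal-volume method \cite{goreinov}, let $\mathsf V_0$ be a $d\times d$ submatrix whose determinant has the largest modulus. By Cramer's rule, the entries of $\mathsf V_0^{-1}\mathsf V$ have modulus at most one. Hence $|a^\top\mathsf V|\leq\sqrt{dT}\,|a^\top\mathsf V_0|$. Since $T\leq q^{1/8}$, we obtain $\|\mathsf V_0^{-1}\|_2\leq Cdq^{1/8}$. \hfill\IEEEQED

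\section{Proof of Proposition \ref{cheap}}

Inequality \eqref{cea} holds for any $W$ with orthonormal columns. Taking $W=Q$ and using \eqref{krylov} gives the order and the error in 1). An orthogonal change of coordinates makes $A_r$ diagonal. When $m=1$, changing the signs of some coordinates makes $B_r$ nonnegative.

For 2), we use the classical uniformization. Put $K:=\lceil\kappa\log(1/\eps)\rceil$ and consider states $x_0,\ldots,x_{K-1}\in\mathbb R^m$ with
\[
\dot x_0=-\kappa x_0+u,\qquad \dot x_j=\kappa(x_{j-1}-x_j),\qquad y_r=\sum_{j=0}^{K-1}B^\top(I+A/\kappa)^jB\,x_j .
\]
This system is stable, and it is positive because $I+A/\kappa\geq0$. Its error is
\[
B^\top(sI-A)^{-1}\left(\frac{\kappa I+A}{s+\kappa}\right)^KB,
\]
whose Frobenius norm on the imaginary axis is at most $(1-1/\kappa)^K/|s+1|\leq\eps/|s+1|$. \hfill\IEEEQED

\end{document}
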